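# On the Exact Range of Penalty Parameters for Which the ADMM with Three or More Blocks Is Nonexpansive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct alternating direction method of multipliers (ADMM) with $m$ blocks and penalty parameter $\beta$. The $i$th function has strong convexity modulus $\mu_i\ge0$, and its constraint matrix $A_i\neq0$ has full column rank if $\mu_i=0$. We prove that the iteration is nonexpansive in some norm, on every problem with the given $\beta$, $\mu_i$ and $\|A_i\|_2$, if and only if

$$\sum_{i=1}^m\frac{\beta\|A_i\|_2^2}{\mu_i+\beta\|A_i\|_2^2}\le2 .$$

When the inequality fails, there is a problem with four constraints on which arbitrarily close runs separate exponentially. There are also two quadratic objectives with a common KKT point whose alternation makes the method diverge. In particular, the constant in the three-block condition of Chen, Shen and You (2013) is optimal for nonexpansiveness.

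We also give the exact criterion for all constant relaxation steps in $(0,2)$. For three blocks with only the third assumed strongly convex, the relaxed ADMM contracts toward the solutions, for a suitable norm and step, when $\beta<3\mu_3/\|A_3\|_2^2$. Above this value there is a problem on which no norm and no positive step size rule give contraction from every starting point.

## 1. Introduction

Consider the separable convex program

$$\min\ \sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^mA_ix_i=b,\tag{1}$$

where $m\ge2$, $A_i\in\mathbb R^{p\times n_i}$, and $f_i$ has strong convexity modulus $\mu_i\ge0$. Given $(x_2^k,\dots,x_m^k,\lambda^k)$, one sweep of the ADMM computes, for $i=1,\dots,m$,

$$\tilde x_i^k=\arg\min_{x_i}\ f_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j^k+A_ix_i+\sum_{j>i}A_jx_j^k-b\Big\|^2.\tag{2}$$

It is followed by the update

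$$x_j^{k+1}=x_j^k-t(x_j^k-\tilde x_j^k)\quad(j\ge2),\qquad\lambda^{k+1}=\lambda^k-\tau\beta\Big(\sum_iA_i\tilde x_i^k-b\Big),\tag{3}$$

with $x_1^{k+1}=\tilde x_1^k$. The choice $t=\tau=1$ is the direct ADMM, and $t=\tau$ is the relaxed ADMM.

For two blocks, the direct method [1, 2] is a proximal point algorithm [3]. Hence two runs never move apart in a suitable norm. This property underlies the nonergodic rate in [4] and the acceleration in [5].

With three blocks the method can diverge [6], even when $A_3=I$ [7]. Han and Yuan [8] obtained convergence when all $f_i$ are strongly convex and $\beta<\min_i2\mu_i/(3(m-1)\|A_i\|_2^2)$. For $m=3$, Chen, Shen and You [9] showed that the iterates contract toward each KKT point when

$$\beta\le\min\{\mu_2/\|A_2\|_2^2,\ \mu_3/\|A_3\|_2^2\}.\tag{4}$$

They also proved a contraction inequality for a relaxed ADMM with a computed step size when $\beta\le\mu_3/\|A_3\|_2^2$, and they remarked that their analysis could be adapted to more blocks.

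Lin, Ma and Zhang [10, 11] treated $m-1$ strongly convex blocks with a penalty of order $m^{-2}$. Convergence for small $\beta$ is also known with one strongly convex block out of three [12, 13], and with $m-2$ out of $m$ [14]. These analyses compare a run with a solution. Davis and Yin [15] obtained a nonexpansive scheme by changing one of the subproblems. To our knowledge, the range in which the unmodified $m$-block method is nonexpansive has not been determined.

In this paper we show that this range is described by the single number

$$N:=\sum_{i=1}^m\frac1{1+\sigma_i},\qquad\sigma_i:=\frac{\mu_i}{\beta\|A_i\|_2^2}.\tag{5}$$

Under the assumptions of Section 2, the direct ADMM is nonexpansive on all problems with given $\sigma_i$ exactly when $N\le2$. A merely convex block contributes $1$ to $N$, and a block at the limit allowed by (4) contributes $1/2$. Thus the classical method, with $N=1+1$, and the extreme case of (4), with $N=1+\frac12+\frac12$, lie on the same boundary. This boundary also separates primal convergence from divergence when the objective may change between iterations while keeping a KKT point. It is not the convergence threshold for a fixed objective, which we do not determine.

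For the relaxed ADMM we obtain an exact criterion for all constant $t,\tau\in(0,2)$. We also show that, if the norm and the step size may be chosen freely, the penalty range of the relaxed contraction inequality of [9] can be enlarged by any factor below three and by no factor above three.

Our approach borrows from robust control. Quadratic constraints were applied to optimization methods in [16] and to the two-block ADMM in [17]. The principle that constant multipliers are exact for arbitrarily time-varying uncertainty comes from [18, 19]. That dynamic multipliers need not control the difference of two trajectories was observed in [20]. Our contributions are the explicit criterion and its realization by convex programs of fixed small dimension.

Section 2 reduces the question to a family of $m\times m$ matrices. Section 3 treats the direct ADMM, Section 4 treats the relaxed ADMM, and Section 5 concludes.

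*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For a symmetric $m\times m$ matrix $P$ and $u\in(\mathbb R^p)^m$, let $\|u\|_P^2=\sum_{i,j}P_{ij}\langle u_i,u_j\rangle$. Linear maps of $\mathbb R^p$ act on $u$ blockwise. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,a'\rangle=\operatorname{Re}(\bar aa')$. Points of the open upper half-plane have arguments in $(0,\pi)$.

## 2. Preliminaries

We assume that $f_i$ is closed and proper, that $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex, that $A_i\ne0$, and that $A_i$ has full column rank whenever $\mu_i=0$. Each subproblem in (2) then has a unique solution. Put

$$z_j=\sqrt\beta A_jx_j,\qquad\ell=\lambda/\sqrt\beta,\qquad u=(z_2,\dots,z_m,\ell),\qquad y_i=\sqrt\beta A_i\tilde x_i .$$

The sweep sees $x_j$ only through $z_j$, so (2) and (3) define a map $T$ on $(\mathbb R^p)^m$. We call $y$ the predictor of $u$. Every KKT point gives a fixed point of $T$.

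For arbitrary $u,y\in(\mathbb R^p)^m$, write $Y=\sum_iy_i$ and $\kappa=1-\tau/2$, and define

$$\begin{aligned}
g_i&=\ell-\sum_{j\le i}y_j-\sum_{j>i}z_j,\qquad W_i=\langle g_i,y_i\rangle-\sigma_i\|y_i\|^2,\\
z_j^+&=z_j-t(z_j-y_j),\qquad\ell^+=\ell-\tau Y,\qquad u^+=(z_2^+,\dots,z_m^+,\ell^+),\\
q&=\kappa\|Y\|^2+\sum_{i<j}\langle y_i,z_j-y_j\rangle+\sum_i\sigma_i\|y_i\|^2 .
\end{aligned}\tag{6}$$

**Lemma 1.** *For all $u$ and $y$,*

$$\sum_iW_i=\langle\ell,Y\rangle-\frac\tau2\|Y\|^2-q.\tag{7}$$

*For $\tau>0$, the first two terms on the right add up to $(\|\ell\|^2-\|\ell^+\|^2)/(2\tau)$.*

*If $u$ is the difference of two points and $y$ is the difference of their predictors, then their images under $T$ differ by $u^+$. Moreover $\langle g_i,y_i\rangle\ge\mu_i\|\Delta\tilde x_i\|^2$, where $\Delta\tilde x_i$ is the difference of the two minimizers in (2). In particular, $W_i\ge0$.*

*Proof.* Identity (7) follows by writing $g_i=\ell-Y-\sum_{j>i}(z_j-y_j)$, and the next assertion follows by expanding $\|\ell^+\|^2$. The optimality condition of (2) is

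$$\sqrt\beta A_i^T\big(g_i+\sqrt\beta\,b\big)\in\partial f_i(\tilde x_i).\tag{8}$$

On taking differences, $b$ cancels from (3) and (8). The remaining claims follow from the strong monotonicity of $\partial f_i$ and from $\|y_i\|^2\le\beta\|A_i\|_2^2\|\Delta\tilde x_i\|^2$. ∎

All our examples have $\beta=1$, $A_i=I$ and $b=0$. In that case, $y$ is the predictor of $u$ exactly when $g_i\in\partial f_i(y_i)$ for all $i$, and then $Tu=u^+$. This normalization loses nothing: the matrices $a_iI$ and the functions $f_i(\sqrt\beta a_i\,\cdot)$ give the same map $T$ for any prescribed $\beta$ and $\|A_i\|_2=a_i$.

We use the following case of the matrix Fejér–Riesz theorem.

**Lemma 2** (see [21]). *Let $F_0=F_0^*$ and $F_1$ be $m\times m$ matrices such that $F(\zeta)=F_0+\zeta F_1+\bar\zeta F_1^*\succeq0$ for all $|\zeta|=1$. Then there are complex matrices $B_0,B_1$ with $F(\zeta)=(B_0+\zeta B_1)^*(B_0+\zeta B_1)$ for all $|\zeta|=1$.*

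For $w\in\mathbb C$, let $H(w)$ be the Hermitian matrix with

$$H_{ii}=\kappa+\sigma_i,\qquad H_{ij}=\kappa-w\quad(i<j).$$

If the blocks are complex scalars and $z_j-y_j=-2wy_j$ for all $j\ge2$, then

$$q=y^*H(w)y.\tag{9}$$

Let $R=1/(2-t)$, and let $\Gamma$ be the circle with diameter $[0,R]$. For $t,\tau\in[0,2)$, we say that **condition $C(t,\tau)$** holds if $H(w)\succeq0$ for every $w\in\Gamma$. Note that $H(0)\succeq0$ always. For $t\in(0,2)$, the Möbius map

$$w(\zeta)=\frac{\zeta-1}{2(\zeta+t-1)}\tag{10}$$

takes the unit circle onto $\Gamma$. Indeed, it has real coefficients, it has no pole on the unit circle, and $w(1)=0$, $w(-1)=R$.

**Lemma 3.** *Let $t,\tau\in[0,2)$.*

(i) *Condition $C(t,\tau)$ is equivalent to*

$$\sum_{i=1}^m\arg(w+\sigma_i)\le\arg(w-\kappa)\qquad\text{for all }w\in\Gamma\text{ with }\operatorname{Im}w>0.\tag{11}$$

(ii) *If $(2-t)(2-\tau)\le1$, it is equivalent to*

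$$\sum_{i=1}^m\frac1{1+(2-t)\sigma_i}\le\frac2{2-(2-t)(2-\tau)}.\tag{12}$$

(iii) *If $m=3$ and $\sigma_1=\sigma_2=0$, it is equivalent to*

$$\sigma_3\Big(2(2-t)-\frac2{2-\tau}\Big)\ge1.\tag{13}$$

*Proof.* (i) Fix $w$ with $\operatorname{Im}w>0$, and let $s$ be real. Add a constant $c$ to every entry of $H(w)+sI$. The determinant is affine in $c$, and the matrix is triangular for $c=w-\kappa$ and for $c=\bar w-\kappa$. Interpolating at $c=0$ gives

$$\det(H(w)+sI)=\frac{\operatorname{Im}\big[(\kappa-\bar w)\prod_i(w+\sigma_i+s)\big]}{\operatorname{Im}w}.$$

This is a positive multiple of $\sin(\psi-\Theta(s))$, where $\psi=\arg(w-\kappa)$ and $\Theta(s)=\sum_i\arg(w+\sigma_i+s)$.

As $s$ runs over $\mathbb R$, the function $\Theta$ decreases strictly from $m\pi$ to $0$. The largest zero of the determinant is therefore the solution of $\Theta(s)=\psi$. We have $H(w)\succeq0$ exactly when this zero is nonpositive, that is, when $\Theta(0)\le\psi$. Conjugation and continuity cover the rest of $\Gamma$.

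(ii) Write $w=\frac R2(1+e^{\mathrm i\varphi})$ with $0<\varphi<\pi$. For $c\ge0$, let $a_c(\varphi)=\arg(c+e^{\mathrm i\varphi})$, extended by $a_c(0)=0$. Then

$$a_c'(\varphi)=\frac12+\frac{1-c^2}{2(1+c^2+2c\cos\varphi)},\qquad a_c'(0)=\frac1{1+c}.$$

Thus $a_c$ is concave on $[0,\pi)$ for $c\ge1$ and convex for $0\le c\le1$.

Inequality (11) reads $\sum_{i\ge1}a_{c_i}-a_{c_0}\le0$, where $c_i=1+2\sigma_i/R\ge1$ and $c_0=1-2\kappa/R\in[0,1)$. The left side is concave and vanishes at $0$. It is therefore nonpositive exactly when its derivative at $0$ is nonpositive, and this is (12).

(iii) Write $w=a+\mathrm ih$ with $0<a<R$, $h>0$ and $a^2+h^2=Ra$. The angle $\arg(w-\kappa)-2\arg w$ lies in $(-\pi,\pi)$ and is an argument of

$$(w-\kappa)\bar w^2=a\big[\kappa R-(2\kappa-R)a+\mathrm i(2\kappa-R)h\big].$$

By (11) this angle must be at least $\arg(w+\sigma_3)>0$, which requires $2\kappa>R$. In that case, comparing cotangents turns (11) into

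$$\sigma_3+a\ge\frac{\kappa R}{2\kappa-R}-a\qquad(0<a<R).$$

Together these requirements are equivalent to $\sigma_3(2/R-1/\kappa)\ge1$, which is (13). ∎

## 3. The ADMM with $m$ Blocks

We first construct a norm when $C(t,\tau)$ holds, and then counterexamples when it fails. The three lemmas allow any $t,\tau\in(0,2)$, because they are needed again in Section 4.

**Lemma 4.** *Suppose that $H(w)\succeq\varepsilon I$ on $\Gamma$ for some $\varepsilon\ge0$. Then there is a positive definite $m\times m$ matrix $P$, depending only on $\sigma_1,\dots,\sigma_m,t,\tau,\varepsilon$, such that for all $u$ and $y$*

$$\|u^+\|_P^2+\sum_iW_i+\varepsilon\|y\|^2\le\|u\|_P^2.\tag{14}$$

*Proof.* Both sides are sums over the $p$ coordinates, so we may take $p=1$. Introduce an extra variable $z_1$, and set $z_1^+=z_1-t(z_1-y_1)$. Then $y=(z^+-(1-t)z)/t$, so

$$q-\varepsilon\|y\|^2=z^TQ_0z+2z^TQ_1z^++(z^+)^TQ_2z^+$$

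for real matrices $Q_0,Q_1,Q_2$, with $Q_0$ and $Q_2$ symmetric.

For complex $z$ and $z^+=\zeta z$ with $|\zeta|=1$, we have $z-y=-2w(\zeta)y$. Hence (9) and the hypothesis give $Q_0+Q_2+\zeta Q_1+\bar\zeta Q_1^T\succeq0$. Lemma 2 provides $B_0,B_1$ with

$$B_0^*B_1=Q_1,\qquad B_0^*B_0+B_1^*B_1=Q_0+Q_2.$$

For real $z$, put $V(z)=\|B_0z\|^2-z^TQ_0z$. Then

$$q-\varepsilon\|y\|^2+V(z)-V(z^+)=\|B_0z+B_1z^+\|^2\ge0.\tag{15}$$

Taking $y=0$ gives $(1-(1-t)^2)V(z)\ge0$, so $V\ge0$.

Let $\hat V(z_2,\dots,z_m)=\min_{z_1}V(z)$, which is a nonnegative quadratic form, and define

$$\|u\|_P^2=\hat V(z_2,\dots,z_m)+\frac{\ell^2}{2\tau}.$$

As a function of $(z,y)$, the form $q$ does not involve $z_1$. Choose the minimizing $z_1$ in (15), use $\hat V\le V$ at $z^+$, and apply (7). This gives (14).

It remains to show that $P\succ0$. Given $u$, choose $y_1,\dots,y_m$ successively so that $g_i=(1+\sigma_i)y_i$. Then $W_i=y_i^2$, and (14) gives $\|u\|_P^2\ge\|y\|^2$. If $\|u\|_P=0$, then $y=0$ and all $g_i=0$. Thus $\ell=\sum_{j>i}z_j$ for $i=1,\dots,m$, which forces $u=0$. ∎

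When $C(t,\tau)$ fails, there is an oscillation for which $\sum_iW_i>0$. Some of the individual $W_i$ may be negative, which no problem in our class allows. We repair this with one more coordinate, in which a large multiplier redistributes the sum among the blocks.

**Lemma 5.** *Let $|\zeta|=1$ and $H(w(\zeta))\not\succeq0$. Let $O$ be the rotation of $\mathbb R^3=\mathbb C\times\mathbb R$ that multiplies the first component by $\zeta$. Then there are $r>1$ and $u,y\in(\mathbb R^3)^m$, with $u\ne0$, such that*

$$u^+=rOu,\qquad W_i>0\quad(i=1,\dots,m).$$

*Proof.* Since $H(0)\succeq0$, we have $\zeta\ne1$. In the complex component, choose $y\in\mathbb C^m$ with $y^*H(w(\zeta))y=-m\delta<0$. For $r$ near $1$, set

$$z_j=\frac{ty_j}{r\zeta+t-1},\qquad\ell=\frac{\tau Y}{1-r\zeta}.$$

Then $u^+=r\zeta u$ in this component. Let $d_i$ be its contribution to $W_i$ at $r=1$. At that value $|\ell^+|=|\ell|$, so (7) and (9) give $\sum_id_i=m\delta$.

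In the real component, take $\Lambda>0$ and set

$$\ell=\Lambda,\qquad y_i=\frac{\delta-d_i}\Lambda-\frac{(r-1)\Lambda}{m\tau},\qquad z_j=\frac{ty_j}{r+t-1}.$$

Here $Y=-(r-1)\Lambda/\tau$, so $u^+=ru$. At $r=1$ we have $z_j=y_j$, $Y=0$ and $g_i=\Lambda$.

Adding the two components at $r=1$ gives

$$W_i=\delta-\sigma_i(\delta-d_i)^2/\Lambda^2 .$$

Fix $\Lambda$ so large that all these numbers are positive. By continuity they remain positive for some $r>1$. ∎

We call $T$ **exponentially sensitive** on a problem if there are $r>1$ and a point $u^0$, whose iterates converge linearly to a KKT point, with the following property. For every $K$ there are points $v^0\ne u^0$, arbitrarily close to $u^0$, such that

$$\|T^kv^0-T^ku^0\|=r^k\|v^0-u^0\|\qquad(0\le k\le K).\tag{16}$$

All norms in finite dimension are equivalent. Hence (16) implies that no positive power of $T$ is nonexpansive in any norm, even one chosen for the problem. This remains true if a fixed number of initial iterations is discarded.

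**Lemma 6.** *If $C(t,\tau)$ fails, then there is a problem with the given $\sigma_i$ and with $p=n_1=\dots=n_m=4$ on which $T$ is exponentially sensitive.*

*Proof.* Take $u,y,r,O$ from Lemma 5. Put $h_i=g_i-\sigma_iy_i$, so that $\langle h_i,y_i\rangle=W_i>0$. The convex quadratics

$$\psi_i^k(x)=\frac{\langle O^kh_i,x\rangle^2}{2W_i}\qquad(x\in\mathbb R^3)$$

are bounded by $C\|x\|^2$, with $C$ independent of $k$, and satisfy

$$\nabla\psi_i^k(aO^ky_i)=aO^kh_i\qquad(a\in\mathbb R).\tag{17}$$

We add a coordinate whose value selects $\psi_i^k$ at iteration $k$. For $\eta\in(0,1)$ close to $1$, take the scalars

$$\bar y_i=1,\qquad\bar z_j=\frac t{\eta+t-1},\qquad\bar\ell=\frac{\tau m}{1-\eta}.$$

They satisfy $\bar u^+=\eta\bar u$, and the associated $\bar g_i$ tend to $+\infty$ as $\eta\uparrow1$. Fix $\eta$ so that $c_i:=\bar g_i-\sigma_i>0$ for all $i$. On $\mathbb R\times\mathbb R^3$, define

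$$f_i(s,x)=\frac{\sigma_i}2\big(s^2+\|x\|^2\big)+\sup_{k\ge0}\Big\{c_i\Big(\eta^ks-\frac{\eta^{2k}}2\Big)+\psi_i^k(x)\Big\}.\tag{18}$$

This function is finite and convex with modulus $\sigma_i$. Letting $k\to\infty$ shows that $f_i\ge0=f_i(0)$, so the origin is a KKT point.

At $s=\eta^k$, the affine part of the $k$th term exceeds that of the $l$th term, for $l\ne k$, by

$$\frac{c_i}2(\eta^k-\eta^l)^2\ge\frac{c_i}2(1-\eta)^2\eta^{2k}.$$

Given $K$, let $a\ge0$ be sufficiently small. Then, for all $k\le K$ and all $i$, the $k$th term attains the supremum at $(\eta^k,ar^kO^ky_i)$. By (17),

$$(\eta^k\bar g_i,\ ar^kO^kg_i)\in\partial f_i(\eta^k,\ ar^kO^ky_i).$$

Induction now gives $T^k(\bar u,au)=(\eta^k\bar u,\ ar^kO^ku)$ for $k\le K$. For $a=0$ this holds for all $k$. Thus $u^0=(\bar u,0)$ and $v^0=(\bar u,au)$, with small $a>0$, satisfy (16). ∎

We can now state the main result.

**Theorem 7.** *Consider the direct ADMM, and let $N$ be given by (5).*

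(i) *If $N\le2$, there is a positive definite matrix $P$, depending only on $\sigma_1,\dots,\sigma_m$, such that $\|Tu-Tv\|_P\le\|u-v\|_P$ for every problem with these $\sigma_i$ and all $u,v$.*

(ii) *If $N>2$, there is a problem with these $\sigma_i$ and four constraints on which $T$ is exponentially sensitive.*

*Proof.* By Lemma 3(ii), condition $C(1,1)$ is equivalent to $N\le2$. Part (i) follows from Lemmas 1 and 4 with $\varepsilon=0$. Part (ii) is Lemma 6. ∎

The same number governs convergence when the objective changes during the run.

**Theorem 8.** *Let iteration $k$ of the direct ADMM use functions $f_i^k$ with moduli $\mu_i$, where $A_i$, $b$ and $\beta$ are fixed. Assume that all these problems have a common KKT point $(x^*,\lambda^*)$.*

(i) *If $N<2$, then $\sum_k\|x^k-x^*\|^2<\infty$ and $\{\lambda^k\}$ is bounded. If the functions do not depend on $k$, then $(x^k,\lambda^k)$ converges to a KKT point and $\|u^{k+1}-u^k\|^2=o(1/k)$.*

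(ii) *If $N>2$, there is such an instance with the given $\sigma_i$ and $p=3$, alternating between two convex quadratic objectives, and a starting point for which every $\|x_i^k\|$ grows geometrically.*

*Proof.* (i) Choose $\theta\in(0,1)$ with $\sum_i(1+\theta\sigma_i)^{-1}\le2$. Lemma 3(ii), applied to the numbers $\theta\sigma_i$, gives

$$H(w)\succeq(1-\theta)\operatorname{diag}(\sigma_1,\dots,\sigma_m)\qquad(w\in\Gamma).$$

Since $N<2$, at most one $\sigma_i$ is zero. A null vector of $H(w)$ therefore has at most one nonzero entry, and since $H_{ii}>0$ it must vanish. By compactness, $H(w)\succeq\varepsilon I$ on $\Gamma$ for some $\varepsilon>0$.

Apply (14) to the difference between the run and the common KKT point, and sum over $k$. It follows that $\{u^k\}$ is bounded and that $\|y_i\|^2$ and $W_i$ are summable along the run. If $\mu_i=0$, the injectivity of $A_i$ gives $\sum_k\|x_i^k-x_i^*\|^2<\infty$. If $\mu_i>0$, the same conclusion follows from Lemma 1, which gives $\mu_i\|x_i^{k+1}-x_i^*\|^2\le W_i+\sigma_i\|y_i\|^2$. By (3), we also have $\sum_k\|u^{k+1}-u^k\|^2<\infty$.

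Now let the functions be fixed, and let $\lambda^\infty$ be a cluster point of $\{\lambda^k\}$. Passing to the limit in (8) shows that $(x^*,\lambda^\infty)$ is a KKT point. The $P$-distance from $u^k$ to the corresponding fixed point is nonincreasing and tends to zero along a subsequence, so it tends to zero. Finally, $\|u^{k+1}-u^k\|_P^2$ is summable, and it is nonincreasing by (14). Hence it is $o(1/k)$.

(ii) We have $w(-1)=1$ and $H(1)=\operatorname{diag}(1+\sigma_i)-\frac12\mathbf1\mathbf1^T$. At the vector with entries $1/(1+\sigma_i)$, its quadratic form equals $N-N^2/2<0$. Thus Lemma 5 applies with $\zeta=-1$, and $O^2=I$.

Take $f_i^k=\frac{\sigma_i}2\|\cdot\|^2+\psi_i^k$, with $\psi_i^k$ as in Lemma 6. These functions have period two in $k$, and the origin is a common KKT point. By (17), the run from $u$ is $u^k=r^kO^ku$, with $x_i^{k+1}=r^kO^ky_i$. Each $y_i$ is nonzero because $W_i>0$. ∎

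*Remark 9.* Let $m=3$ and $\mu_1=0$. Then $N\le2$ means $\sigma_2\sigma_3\ge1$, that is,

$$\beta\le\frac{\sqrt{\mu_2\mu_3}}{\|A_2\|_2\|A_3\|_2}.$$

So the minimum in (4) can be replaced by the geometric mean. If the two ratios in (4) agree, then multiplying the bound by any factor above one gives $N>2$. The constant in (4) is therefore optimal for the conclusions of Theorems 7(i) and 8(i). Both cases proved in [9, Theorem 3] satisfy $N<2$.

In this setting the norm is explicit. One may take

$$2\|u\|_P^2=\|z_2+z_3\|^2+\sigma_3\|z_3\|^2+\|\ell\|^2,$$

because expansion gives

$$\begin{aligned}2\Big(\|u\|_P^2-\|u^+\|_P^2-\sum_iW_i\Big)={}&\|y_1+z_2+z_3\|^2+\sigma_3\|z_3+y_2/\sigma_3\|^2\\&+\sigma_3\|y_3-y_2/\sigma_3\|^2+2(\sigma_2-1/\sigma_3)\|y_2\|^2 .\end{aligned}$$

*Remark 10.* Let $m\ge3$, assume that a KKT point exists, and let $\nu$ be the least ratio $\mu_i/\|A_i\|_2^2$ among the strongly convex blocks. If all blocks are strongly convex, Theorem 8 gives convergence for $\beta<2\nu/(m-2)$, which is more than three times the range of [8]. If one block in any position is merely convex, it gives convergence for $\beta<\nu/(m-2)$, compared with the order $\nu/m^2$ in [10, 11].

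Theorem 7 also permits acceleration throughout $N\le2$. Lieder [22] proved that, for a nonexpansive map $T$ on a Hilbert space with a fixed point $u^*$, the iteration

$$u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}Tu^k$$

satisfies $\|u^k-Tu^k\|\le2\|u^0-u^*\|/(k+1)$. We may apply this in the $P$-norm without computing $P$. By (3) and (8), the squared KKT residual of the output of the $k$th sweep is then $O(1/k^2)$.

## 4. The Relaxed ADMM with $m$ Blocks

We now ask how much relaxation can enlarge the range of $\beta$. For constant steps, the preceding lemmas give a complete answer.

**Theorem 11.** *Let $t,\tau\in(0,2)$. If (11) holds, then $T$ is nonexpansive on every problem with the given $\sigma_i$, in a norm $\|\cdot\|_P$ that depends only on the $\sigma_i$, $t$ and $\tau$. Otherwise $T$ is exponentially sensitive on one such problem with four constraints. Moreover:*

(i) *For $t=1$ and $1\le\tau<2$, condition (11) is equivalent to $\tau N\le2$.*

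(ii) *For $m=3$, $\mu_1=\mu_2=0$ and $t=\tau$, it is equivalent to*

$$\beta\le\frac{2(1-t)(3-t)}{2-t}\cdot\frac{\mu_3}{\|A_3\|_2^2}.\tag{19}$$

(iii) *For all $t$ and $\tau$, it implies $C(0,0)$, which in turn implies $\sum_i(1+4\sigma_i)^{-1}<4$.*

*Proof.* The dichotomy follows from Lemmas 1, 3(i), 4 and 6. Statements (i) and (ii) are special cases of (12) and (13).

For (iii), note that $H(w)$ is real-affine in $w$. Thus $C(t,\tau)$ gives $H(w)\succeq0$ on the whole disc bounded by $\Gamma$. This disc contains the circle with diameter $[0,\frac12]$. Raising $\kappa$ to $1$ adds a positive semidefinite matrix to $H(w)$, so $C(0,0)$ follows.

Now use (11) with $t=\tau=0$ and $w=(1+\mathrm i)/4$. It gives $\sum_i\arctan\frac1{1+4\sigma_i}<\pi$. Since $\arctan s\ge\pi s/4$ on $[0,1]$, the claim follows. ∎

The relaxed method of [9] computes its step at each iteration. It moves from $u$ to $u+\alpha(\tilde u-u)$, where $\tilde u$ is the image of $u$ under the direct ADMM and $\alpha>0$ depends on $u$. Lemma 5 of [9] shows that this move decreases a weighted distance to the solution from every starting point. The next theorem limits all results of this kind, whatever the norm and the rule for $\alpha$.

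**Theorem 12.** *Suppose that $C(0,0)$ fails. Then there is a problem with the given $\sigma_i$, with $p=3$, and with the origin as its only KKT point, that has the following property. For every norm $\|\cdot\|_\circ$ on $(\mathbb R^3)^m$, there are points $u$ arbitrarily close to the origin such that*

$$\|u+\alpha(\tilde u-u)\|_\circ>\|u\|_\circ\qquad\text{for all }\alpha>0.\tag{20}$$

*Proof.* The failure of $C(0,0)$ persists when the $\sigma_i$ are slightly increased, so we may assume that they are all positive.

*Step 1: a continuous version of Lemma 5.* As $\omega$ runs over the nonzero reals, the point $w=\mathrm i\omega/(2+2\mathrm i\omega)$ covers the nonreal points of the circle with diameter $[0,\frac12]$. By continuity, there are such an $\omega$ and a vector $y\in\mathbb C^m$ with $y^*H(w)y=-m\delta<0$, where $\kappa=1$.

For $\rho\ge0$, put $\xi=\rho+\mathrm i\omega$. In the complex component take

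$$z_j=y_j/(1+\xi),\qquad\ell=-Y/\xi.$$

Let $d_i$ be the contribution of this component to $W_i$ at $\rho=0$. At that value $\langle\ell,Y\rangle=0$ and $z_j-y_j=-2wy_j$. Hence (7) and (9), with $\tau=0$, give $\sum_id_i=m\delta$.

In the real component take

$$\ell=\Lambda,\qquad y_i=\frac{\delta-d_i}\Lambda-\frac{\rho\Lambda}m,\qquad z_j=\frac{y_j}{1+\rho}.$$

At $\rho=0$, the two components together give $W_i=\delta-\sigma_i(\delta-d_i)^2/\Lambda^2$. Choose $\Lambda$ large and then $\rho>0$ small, so that all $W_i>0$.

Let $J$ act on $\mathbb C\times\mathbb R$ as multiplication by $(\mathrm i\omega,0)$. By construction, $u\neq0$ and

$$(y_2-z_2,\dots,y_m-z_m,-Y)=(\rho+J)u.\tag{21}$$

*Step 2: the problem.* Let $\{\theta_k\}_{k\ge0}$ enumerate the rationals. Put $O_k=e^{\theta_kJ}$ and $h_i=g_i-\sigma_iy_i$. Fix $\eta\in(0,1)$ with $2\eta\|h_i\|\|y_i\|\le W_i$ for all $i$, and define

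$$f_i(x)=\frac{\sigma_i}2\|x\|^2+\sup_{k\ge0}\Big\{\eta^k\langle O_kh_i,x\rangle-\frac{\eta^{2k}}2W_i\Big\}.$$

The supremum lies between $0$ and $\|h_i\|^2\|x\|^2/(2W_i)$. Thus $0$ is the unique minimizer of $f_i$, and $\partial f_i(0)=\{0\}$. The origin is therefore the only KKT point.

At $x=\eta^lO_ly_i$, the $l$th term equals $\eta^{2l}W_i/2$. It attains the supremum, because for $k\ne l$

$$\eta^{k+l}\|h_i\|\|y_i\|\le\tfrac12(\eta^{2k}+\eta^{2l})W_i .$$

Hence $\eta^lO_lg_i\in\partial f_i(\eta^lO_ly_i)$. By (21), the points $u_l=\eta^lO_lu$ satisfy $\tilde u_l-u_l=(\rho+J)u_l$.

*Step 3: no norm works.* Since $u_l\to0$, it suffices to prove (20) at $u_l$ for infinitely many $l$. Suppose instead that, for every large $l$, some $\alpha_l>0$ satisfies $\|u_l+\alpha_l(\rho+J)u_l\|_\circ\le\|u_l\|_\circ$. By convexity of the norm, $v=u_l$ then satisfies

$$\|v-\alpha(\rho+J)v\|_\circ\ge\|v\|_\circ\qquad\text{for all }\alpha>0.\tag{22}$$

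Every tail of $\{\theta_l\}$ is dense in $\mathbb R$. By homogeneity and continuity, (22) holds at every point of the curve $v(\theta)=e^{\theta(\rho+J)}u$.

Since $v'=(\rho+J)v$, we obtain $\|v(\theta-\alpha)\|_\circ\ge\|v(\theta)\|_\circ-O(\alpha^2)$, uniformly on bounded intervals. Summing over finer and finer partitions shows that $\|v(\theta)\|_\circ$ is nonincreasing. This contradicts $v(2\pi/|\omega|)=e^{2\pi\rho/|\omega|}v(0)$. ∎

*Remark 13.* Take $m=3$ and $\mu_1=\mu_2=0$, for which [9, Lemma 5] requires $\beta\le\mu_3/\|A_3\|_2^2$.

If $\beta<3\mu_3/\|A_3\|_2^2$, then (19) holds for some $t>0$. The relaxed ADMM with the constant step $t/2$ is the average of the identity and a nonexpansive map. For every KKT point it therefore satisfies

$$\|u^{k+1}-u^*\|_P^2\le\|u^k-u^*\|_P^2-\|u^{k+1}-u^k\|_P^2 .$$

If $\beta>3\mu_3/\|A_3\|_2^2$, then $C(0,0)$ fails by Lemma 3(iii). Theorem 12 then rules out a contraction inequality valid from all starting points, for every norm and every positive step size rule. The largest possible improvement factor is thus three, as a supremum.

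Similarly, let $m\ge5$ and let all ratios $\mu_i/\|A_i\|_2^2$ equal $\nu$. Theorems 11(iii) and 12 exclude such an inequality once $\beta\ge16\nu/(m-4)$. So relaxation cannot improve the order $1/m$ of the contraction range.

## 5. Concluding Remarks

We have shown that the direct ADMM is nonexpansive on all problems with given $\sigma_i$ exactly when $N\le2$. The two-block method and the extreme case of the condition of Chen, Shen and You are both equality cases. For the relaxed ADMM we have found the exact criterion for constant steps and a limit that applies to every positive step size rule.

These limits do not exclude convergence on a fixed problem. The theorems of [12–14] allow two merely convex blocks, so their classes have $N>2$ for every $\beta>0$. By Theorem 7, these classes contain problems on which the method converges and yet is exponentially sensitive. Those theorems therefore cannot be derived from nonexpansiveness of $T$ in any norm.

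## References

[1] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers & Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[2] R. Glowinski and A. Marrocco, "Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires," *RAIRO Analyse Numérique*, vol. 9, pp. 41–76, 1975.

[3] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

[4] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numerische Mathematik*, vol. 130, pp. 567–577, 2015.

[5] D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "Accelerating preconditioned ADMM via degenerate proximal point mappings," *SIAM Journal on Optimization*, vol. 35, 2025.

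[6] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Mathematical Programming*, vol. 155, pp. 57–79, 2016.

[7] K. Xu and X. Wang, "AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block," arXiv:2608.14396, 2026.

[8] D. Han and X. Yuan, "A note on the alternating direction method of multipliers," *Journal of Optimization Theory and Applications*, vol. 155, pp. 227–238, 2012.

[9] C. Chen, Y. Shen, and Y. You, "On the convergence analysis of the alternating direction method of multipliers with three blocks," *Abstract and Applied Analysis*, vol. 2013, Article ID 183961, 2013.

[10] T. Lin, S. Ma, and S. Zhang, "On the sublinear convergence rate of multi-block ADMM," arXiv:1408.4265.

[11] T. Lin, S. Ma, and S. Zhang, "On the global linear convergence of the ADMM with multi-block variables," arXiv:1408.4266.

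[12] X. Cai, D. Han, and X. Yuan, "On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function," *Computational Optimization and Applications*, vol. 66, pp. 39–73, 2017.

[13] M. Li, D. Sun, and K.-C. Toh, "A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block," arXiv:1410.7933.

[14] M. Tao and X. Yuan, "Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization," arXiv:1609.07221.

[15] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," arXiv:1504.01032.

[16] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[17] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," arXiv:1502.02009.

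[18] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *Journal of Mathematical Systems, Estimation, and Control*, vol. 3, pp. 301–319, 1993.

[19] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Transactions on Automatic Control*, vol. 39, pp. 714–724, 1994.

[20] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Transactions on Automatic Control*, vol. 47, pp. 173–177, 2002.

[21] M. Rosenblum, "Vectorial Toeplitz operators and the Fejér–Riesz theorem," *Journal of Mathematical Analysis and Applications*, vol. 23, pp. 139–147, 1968.

[22] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.
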